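# Depth-Distortion Tradeoffs in Quantizing Gaussian Data with Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy a vector quantizer must give up when it is searched greedily, as in hierarchical $k$-means, oblique partition trees, product quantization and residual quantization. For standard Gaussian data in $\mathbb R^d$ and $e^{Rd}$ codewords, the optimal distortion per coordinate tends to $e^{-2R}$. We prove that every tree with convex cells that examines $Cd$ candidates per input exceeds this value by a factor $1+\Omega(\ln\ln C/\ln C)$, and that this order is attained. For binary trees we find the exact constant: in high dimension, coming within a factor $1+\epsilon$ of the optimum takes depth $d\cdot(1/\epsilon)^{(R+o(1))/\epsilon}$. We also prove that balanced binary trees lose a constant factor in every dimension, at every rate of at least one bit per coordinate.

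## 1 Introduction

Vector quantization replaces a data point by one of $k$ codewords, with the aim of minimizing the $k$-means objective. It underlies similarity search, neural codecs and model compression. In these applications $k$ is exponential in the dimension, so the nearest codeword cannot be found by exhaustive search.

The usual remedy is a tree. The input is compared with a few candidates, is sent to one of them, and never returns. Hierarchical $k$-means (Buzo et al., 1980; Nistér & Stewénius, 2006), product quantization (Jégou et al., 2011) and greedy residual quantization (Juang & Gray, 1982; Zeghidour et al., 2022) all have this form.

A basic question is whether such a tree can be both cheap to search and nearly optimal. The standard test case is Gaussian data, where the optimum is Shannon's distortion-rate function. Known efficient trees approach it slowly or not at all. This could be a defect of the known designs, since a general tree may adapt each split to all previous outcomes. Ruling that out requires a lower bound that covers every tree and does not vanish with the dimension.

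We give such bounds, together with matching constructions. At a fixed rate of $R$ nats per coordinate:

- Every tree with convex cells that examines $Cd$ candidates on average has relative excess distortion at least $(R/2-o(1))\ln\ln C/\ln C$. This is optimal within a factor of $2$. In particular, the best greedy residual quantizer with codebooks of size $B$ has relative excess $\Theta(\ln\ln B/\ln B)$ in high dimension.
- For binary trees, that is, decision trees with arbitrary hyperplane splits, the optimal relative excess is $(R+o(1))\ln\ln C/\ln C$.

Our last result is uniform in the rate:

- A binary tree of depth $m\ge d$ has distortion at least $(1+c)\,4^{-m/d}$ for a universal constant $c>0$. Shannon's value for $2^m$ codewords is $4^{-m/d}$.

### Related Work

Gray & Neuhoff (1998) survey the classical theory. Neuhoff & Lee (1991) argued heuristically that the cells of a balanced binary tree are roughly cubes at high rates, which would cost a factor of about $\pi e/6$. Theorem 4 proves that a constant loss is unavoidable, though it does not identify the constant. Rigorous work on trees has mostly concerned consistency (Nobel & Olshen, 1996) and upper bounds (Dasgupta & Freund, 2009). The Gaussian source is successively refinable (Equitz & Cover, 1991), so a tree with a fixed number of levels and exponentially large branching loses nothing asymptotically. Our bounds quantify the cost of smaller branching.

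The closest upper bounds come from sparse regression codes with greedy encoding (Kontoyiannis et al., 2010; Venkataramanan et al., 2014; see also No & Weissman, 2016). With $B$ candidates per stage, Venkataramanan et al. obtain a gap of $O(\ln\ln B/\ln B)$. Our construction is a binary variant of theirs, with the constant tracked. Our main contribution is the converse: no choice of codebooks, even one that depends on the whole path, improves this order.

Converse bounds for unrestricted codes (Zhang et al., 1997; Kostina & Verdú, 2012) apply to trees, but their gaps vanish as $d\to\infty$. Non-vanishing losses are known in narrower models, such as non-adaptive sign encoders with linear decoders (Shevchenko et al., 2023) and one-bit estimation of a scalar mean (Kipnis & Duchi, 2022). We know of no earlier dimension-free tradeoff for general trees. Trellis codes (Viterbi & Omura, 1974; Tseng et al., 2024) and beam search keep several paths alive, and are outside our model.

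Our proofs use the path martingale familiar from decision tree inequalities (O'Donnell & Servedio, 2007), and stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022).

## 2 Preliminaries

Throughout, $X\sim\mathcal N(0,I_d)$ unless stated otherwise, and $Z\sim\mathcal N(0,1)$. Entropy $H$ and differential entropy $h$ are in nats. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and set
$$\omega(C)=\frac{\ln\ln C}{\ln C}.$$
Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $C\to\infty$ with $R$ fixed. They are uniform in the dimension and in the tree.

**Trees.** A *convex tree* is a finite rooted tree in which each node $v$ has a convex cell $K_v\subseteq\mathbb R^d$. The cell of the root is $\mathbb R^d$, and the cells of the children of $v$ partition $K_v$. We ignore null sets and discard null cells. In a *binary* convex tree, sibling cells are separated by a hyperplane, so each node tests an affine inequality.

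The *cost* of an input is the total number of children of the internal nodes on its path. In a binary tree it is twice the depth reached.

A *greedy residual quantizer* has a sequence of codebooks. At each stage it subtracts from the current residual the nearest word of that stage's codebook. Nearest-neighbor regions are convex, so this is a convex tree. The same holds for hierarchical $k$-means and product quantization.

**Distortion and redundancy.** Let $V$ be the leaf containing $X$, and $c_V$ its codeword. The distortion is $D=\frac1d\mathbb E\|X-c_V\|^2$. In lower bounds we may assume $c_V=\mathbb E[X\mid V]$, so that $0<D\le1$. Put
$$\rho=\frac{H(V)}d-\frac12\ln\frac1D,\qquad b=\frac1D-1 .$$
By Shannon (1959), $\rho\ge0$, and unrestricted codebooks of size $e^{Rd}$ attain distortion tending to $e^{-2R}$ as $d\to\infty$.

For a node $w$ with parent $v$, let $p_w=\Pr(X\in K_w\mid X\in K_v)$, and call $\ell_w=\ln(1/p_w)$ its *surprise*. Let $\pi$ be the set of non-root nodes on the path of $X$. By the chain rule, $H(V)=\mathbb E\sum_{w\in\pi}\ell_w$.

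**Log-concave measures.** A distribution is *$\tau$-strongly log-concave* if its density is $e^{-\tau\|x\|^2/2}$ times a log-concave function. Conditioning on a convex set preserves this property. We use three standard facts.

- **(F1)** Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).
- **(F2)** A real log-concave variable $\xi$ satisfies $\Pr(\xi>\mathbb E\xi)\ge1/e$. If it has variance $1$, its density satisfies $f\le1$, $f(z)\lesssim 1/(1+|z-\mathbb E\xi|)$, and $f(z)\gtrsim\min\{\Pr(\xi<z),\Pr(\xi>z)\}$ (Bobkov, 1999; Lovász & Vempala, 2007).
- **(F3)** A $\tau$-strongly log-concave vector has covariance at most $I/\tau$. Its projection on any unit vector has the law of $g(Z)$ for a nondecreasing, $\tau^{-1/2}$-Lipschitz function $g$ (Brascamp & Lieb, 1976; Caffarelli, 2000).

## 3 Trees with Convex Cells

We first allow any branching and any convex cells. The lower bound constrains only the entropy of the leaf and the average cost, so it covers variable-length codes and very unbalanced trees.

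**Theorem 1 (Lower bound for convex trees).** *Fix $R>0$. In every dimension $d$, a convex tree with $H(V)\le Rd$ and expected cost at most $Cd$ satisfies*
$$D\ \ge\ e^{-2R}\Big(1+\big(\tfrac R2-o(1)\big)\,\omega(C)\Big).$$

The proof starts from the following observation. An ideal Gaussian code moves the conditional mean by $\sqrt{2\ell}$ standard deviations in exchange for a surprise of $\ell$. Conditioning on an event falls short of this, by an amount worth about $\frac12\ln\ell$ nats.

**Lemma 1.** *There is a universal $c_0\in(0,1]$ such that the following holds with $\chi(\ell)=\frac12\ln(1+c_0\ell)$. If $X$ is $\tau$-strongly log-concave and the event $A$ has probability $e^{-\ell}$, then*
$$\frac\tau2\,\big\|\mathbb E[X\mid A]-\mathbb EX\big\|^2\ \le\ \ell-\chi(\ell).$$

Summing this along a path is not enough. Deep cells have variance near $D$, yet we only know that they are $1$-strongly log-concave, and the resulting slack is much larger than $\chi$. We therefore condition on an accurate noisy copy of $X$. This raises the strong log-concavity of every cell to $\tau$, while the tree now reduces the variance only by a factor of about $1+b/\tau$. Surprises shrink by a factor of order at most $\tau$, whereas the slack shrinks like $\tau^{-2}$. The outcome is the following inequality.

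**Lemma 2.** *For every convex tree and every $\tau>1$,*
$$\mathbb E\sum_{w\in\pi}\chi\Big(\frac{\ell_w}{2\tau}\Big)\ \le\ d\rho+\frac{d\,b^2}{4\tau^2}.$$

Both lemmas are proved in Subsection 6.1. Since $\chi$ is concave, Lemma 2 forces an efficient tree to collect its information in a few large surprises. Large surprises require many candidates, and this gives the theorem.

*Proof of Theorem 1.* We may assume $D\le e^{-2R}(1+R\,\omega(C))$. In the identity
$$\tfrac12\ln(De^{2R})=\big(R-H(V)/d\big)+\rho,$$
both terms on the right are nonnegative. Hence
$$H(V)=(R-o(1))d,\qquad \rho=O(\omega(C)),\qquad De^{2R}\ge1+2\rho,\qquad b=O(1).\tag{1}$$

Let $L=\ln C+2\ln\ln C$. The function $\ell e^{-\ell}$ decreases for $\ell\ge1$, so the cost bound gives
$$\mathbb E\sum_{w\in\pi}\ell_w\mathbf 1\{\ell_w>L\}=\sum_v\Pr(X\in K_v)\sum_{\substack{w\text{ child of }v\\ \ell_w>L}}\ell_we^{-\ell_w}\le Cd\,Le^{-L}=o(d).\tag{2}$$
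Surprises of size at most $L$ therefore have expected sum $(R-o(1))d$.

Take $\tau=\sqrt L$. For $\ell\le L$, concavity gives
$$\chi\Big(\frac\ell{2\tau}\Big)\ge\frac\ell L\,\chi\Big(\frac{\sqrt L}2\Big)\ge\frac\ell L\Big(\frac14\ln L-O(1)\Big).$$
By Lemma 2,
$$\rho\ge(R-o(1))\frac{\frac14\ln L-O(1)}{L}-\frac{b^2}{4L}=\Big(\frac R4-o(1)\Big)\omega(C).$$
The theorem follows from (1). ∎

The order $\omega(C)$ is attained, even with a worst-case bound on the cost and with fixed-length codes.

**Theorem 2 (Upper bound).** *Fix $R>0$. For all large $C$ and all $d\ge\ln^2C$, there is a binary convex tree with at most $e^{Rd}$ leaves, cost at most $Cd$ on every input, and*
$$D\ \le\ e^{-2R}\Big(1+(R+o(1))\,\omega(C)\Big).$$
*The same bounds are attained by a greedy residual quantizer with codebooks of size $\lfloor C\rfloor+1$.*

The tree scans random directions until it finds one that is well correlated with the residual, subtracts a multiple of it, and repeats. The proof is in Subsection 6.2.

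A residual quantizer with $Rd/\ln B$ codebooks of size $B$ has cost at most $Bd$ for large $B$. The two theorems therefore give the following.

**Corollary 1.** *Fix $R>0$, and let $B\to\infty$ with $d\ge\ln^2B$. The optimal distortion of greedy residual quantizers with at most $Rd/\ln B$ codebooks of size $B$ is $e^{-2R}(1+\Theta(\ln\ln B/\ln B))$.*

## 4 Binary Trees; The Exact Constant

The constants in Theorems 1 and 2 differ by a factor of $2$. We do not close this gap for arbitrary branching. For binary trees, Theorem 2 is sharp.

**Theorem 3 (Lower bound for binary trees).** *Fix $R>0$. In every dimension $d$, a binary convex tree with $H(V)\le Rd$ and expected cost at most $Cd$ satisfies*
$$D\ \ge\ e^{-2R}\Big(1+(R-o(1))\,\omega(C)\Big).$$

The reason is that a hyperplane cuts a thin cap off a round cell. A cap of probability $e^{-\ell}$ has variance of order $1/\ell$ in its normal direction. This is far below the target $D$, and later splits cannot increase the variance on average. About $\frac12\ln\ell$ nats have thus been spent on precision that is not needed. Subsection 6.3 makes this rigorous for cells of any shape, using a convex function of the covariance matrix as a potential.

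Solving $R\,\omega(C)=\epsilon$ for $C$ in Theorems 2 and 3 gives the depth-distortion tradeoff.

**Corollary 2.** *Fix $R>0$ and let $\epsilon\to0$. For a hyperplane tree with at most $e^{Rd}$ leaves to have distortion at most $(1+\epsilon)e^{-2R}$, depth*
$$d\cdot(1/\epsilon)^{(R+o(1))/\epsilon}$$
*is necessary in every dimension, and sufficient in all large enough dimensions.*

## 5 Balanced Trees; All Rates

The classical tree-structured quantizer is a complete binary tree of depth $m$, which stores the $m$ test outcomes. The previous results show that it is suboptimal at each fixed rate, but their error terms depend on the rate. They leave open whether the loss disappears at high resolution, where the cells may have very many facets. It does not.

**Theorem 4.** *There is a universal $c>0$ such that, for all $d$ and $m$, every binary convex tree of expected depth at most $m$ satisfies*
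$$D\ \ge\ 4^{-m/d}\big(1+c\min\{1,m/d\}\big).$$

This is optimal apart from the value of $c$. For $m\le d$, the trivial bound $D\le1$ already has this form. For $m\ge d$, scalar quantization of each coordinate gives $D\lesssim4^{-m/d}$.

A nearly optimal tree of depth $m$ must use mostly balanced tests. The difficulty is that a balanced test may become very unbalanced once we condition on a noisy copy of $X$, and unbalanced tests are the efficient ones. The next lemma excludes this: the remaining entropy of a balanced test is at most a constant times the probability of mispredicting it. Here $H_2$ is the binary entropy function.

**Lemma 3.** *Let $(\xi,Y)$ have a log-concave density on $\mathbb R\times\mathbb R^d$, with $\Pr(\xi>0)\in[\frac14,\frac34]$. Then $q=\Pr(\xi>0\mid Y)$ satisfies*
$$\mathbb E\,H_2(q)\lesssim\mathbb E\min\{q,1-q\}.$$

The lemma and the theorem are proved in Subsection 6.4.

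## 6 Proofs

### 6.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The case $\ell=0$ is trivial. Otherwise choose $z$ with $\Pr(Z>z)=e^{-\ell}$, and let $M=\mathbb E[Z\mid Z>z]$. For a unit vector $u$, take $g$ from (F3). Among events of a given probability, the upper tail has the largest conditional mean. Thus
$$\langle u,\mathbb E[X\mid A]-\mathbb EX\rangle\le\mathbb E[g(Z)\mid Z>z]-\mathbb Eg(Z)\le M/\sqrt\tau,$$
where the last step holds because $x/\sqrt\tau-g(x)$ is nondecreasing.

It remains to bound $\phi(\ell)=\ell-M^2/2$ from below. This quantity is the Kullback–Leibler divergence of the law of $Z$ given $Z>z$ from $\mathcal N(M,1)$, so it is positive. It is also continuous in $\ell$.

As $\ell\to0$, we have $M=O(\ell\sqrt{\ln(1/\ell)})$, so $\phi(\ell)\sim\ell$. As $\ell\to\infty$, the Gaussian tail expansion gives
$$\ell=\tfrac12z^2+\ln(\sqrt{2\pi}\,z)+o(1),\qquad \tfrac12M^2=\tfrac12z^2+1+o(1).$$
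Hence $(e^{2\phi(\ell)}-1)/\ell$ is positive and continuous on $(0,\infty)$, with limits $2$ at zero and $4\pi/e^2$ at infinity. It is therefore bounded below by some $c_0\in(0,1]$, which says that $\phi\ge\chi$. ∎

Fix $\tau>1$ and put $\gamma=\tau-1$. Let $W$ be a standard Brownian motion in $\mathbb R^d$ independent of $X$, and define
$$Y_t=tX+W_t,\qquad Y=Y_\gamma .$$
Given $Y_t$, the law of $X$ is Gaussian with covariance $I/(1+t)$. Given also $X\in K_v$, it is $(1+t)$-strongly log-concave. For a node $w$ with parent $v$, let
$$q_w=\Pr(X\in K_w\mid X\in K_v,\,Y).$$

**Lemma 4.** *With $x=b/\tau$,*
$$H(V\mid Y)\ge\frac d2\cdot\frac x{1+x}\qquad\text{and}\qquad\mathbb E\sum_{w\in\pi}\chi\Big(\ln\frac1{q_w}\Big)\le d\rho+\frac{dx^2}4 .$$

*Proof.* We have $h(Y)=\frac d2\ln(2\pi e(\gamma^2+\gamma))$. Since $\mathbb E\|Y-\gamma c_V\|^2=d(\gamma^2D+\gamma)$, the maximum entropy property of the Gaussian gives $h(Y\mid V)\le\frac d2\ln(2\pi e(\gamma^2D+\gamma))$. Therefore
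$$H(V\mid Y)=H(V)-h(Y)+h(Y\mid V)\le d\rho+\frac d2\ln\frac{\gamma+1/D}{\gamma+1}=d\rho+\frac d2\ln(1+x).\tag{3}$$

Let $a_v=\mathbb E[X\mid X\in K_v,Y]$, and let $\delta_w=a_w-a_v$ when $v$ is the parent of $w$. Given $Y$, the values of $a_v$ along the path form a martingale from $\mathbb E[X\mid Y]$ to $\mathbb E[X\mid Y,V]$.

The first of these two estimators has mean squared error $d/\tau$. The second is at least as good as $(c_V/D+Y)/(1/D+\gamma)$, whose mean squared error is $d/(1/D+\gamma)=d/(\tau+b)$. Orthogonality of the martingale increments yields
$$\frac\tau2\,\mathbb E\sum_{w\in\pi}\|\delta_w\|^2\ge\frac\tau2\Big(\frac d\tau-\frac d{\tau+b}\Big)=\frac d2\cdot\frac x{1+x}.$$

By the chain rule, $H(V\mid Y)=\mathbb E\sum_{w\in\pi}\ln(1/q_w)$. Applying Lemma 1 at each node, conditionally on $Y$, gives
$$0\le\mathbb E\sum_{w\in\pi}\chi\Big(\ln\frac1{q_w}\Big)\le H(V\mid Y)-\frac d2\cdot\frac x{1+x}.$$
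This proves the first claim. The second follows from (3) and the inequality $\ln(1+x)-\frac x{1+x}\le x^2/2$. ∎

Next we show that observing $Y$ leaves a fraction of order $1/\tau$ of each surprise. The argument follows Neveu's (1976) martingale proof of hypercontractivity.

**Lemma 5.** *For every non-root node $w$, $\ \mathbb E[q_w\mid X\in K_w]\le p_w^{1/(2\tau)}$.*

*Proof.* Condition throughout on $X\in K_v$, where $v$ is the parent of $w$. Put
$$q(t)=\Pr(X\in K_w\mid Y_t),\qquad \delta(t)=\mathbb E[X\mid X\in K_w,Y_t]-\mathbb E[X\mid Y_t].$$
The filtering equation of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022) states that $dq=q\,\langle\delta,d\widetilde W\rangle$ for a standard Brownian motion $\widetilde W$. By Lemma 1, $\frac12\|\delta(t)\|^2\le\ln(1/q(t))/(1+t)$.

For $0\le t\le\gamma$, let $r(t)=2\tau/(2\tau-1-t)$. Then
$$r'=\frac{r(r-1)}{1+t},\qquad r(0)\ge1+\frac1{2\tau},\qquad r(\gamma)=2.$$
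By Itô's formula, the drift of $q(t)^{r(t)}$ is
$$q^r\Big(r'\ln q+\tfrac12r(r-1)\|\delta\|^2\Big)\le0 .$$
The process is bounded, so it is a supermartingale. Hence $\mathbb E\,q(\gamma)^2\le p_w^{1+1/(2\tau)}$. Finally, $\mathbb E\,q(\gamma)^2=p_w\,\mathbb E[q_w\mid X\in K_w]$. ∎

*Proof of Lemma 2.* The function $q\mapsto\chi(\ln(1/q))$ has derivative $-c_0/(2q(1-c_0\ln q))$ on $(0,1]$. Since $c_0\le1$, the denominator is increasing, so the function is convex and decreasing. Jensen's inequality and Lemma 5 give
$$\mathbb E\big[\chi(\ln(1/q_w))\mid X\in K_w\big]\ge\chi\big(\ell_w/(2\tau)\big).$$
Multiply by $\Pr(X\in K_w)$, sum over $w$, and apply Lemma 4. ∎

### 6.2 Proof of Theorem 2

Set
$$N=\lfloor C\rfloor,\qquad \Lambda=\ln N,\qquad J=\Big\lfloor \frac{Rd}{\ln(N+1)}\Big\rfloor,\qquad t^2=2\Lambda-\ln\Lambda-4\ln\ln\Lambda,$$
and define
$$s_j=d\,(1+t^2/d)^{-j},\qquad\alpha_j=\sqrt{s_{j-1}-s_j}=t\sqrt{s_j/d}.$$
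Draw independent uniform unit vectors $g_{j,i}$ for $j\le J$ and $i\le N$.

Start from the residual $r_0=X$. In stage $j$, test whether $\langle g_{j,i},r_{j-1}\rangle\ge\alpha_j$ for $i=1,\dots,N$ in turn. At the first success, set $r_j=r_{j-1}-\alpha_jg_{j,i}$ and end the stage. If all tests fail, set $r_j=r_{j-1}$. The codeword is $X-r_J$.

At each node the residual is $X$ minus a fixed vector, so all tests are affine. There are at most $(N+1)^J\le e^{Rd}$ leaves, and the cost is at most $2NJ\le Cd$ for large $C$. The residual norm never increases, and a success lowers its square by at least $\alpha_j^2$.

We first bound the probability that a stage fails. For a fixed unit vector $u$, the density of $\sqrt d\,\langle g_{j,i},u\rangle$ at $z$ is $\gtrsim(1-z^2/d)^{d/2}$. On $[t,t+1/t]$ we have $z^2\le t^2+3\le2\Lambda$. Since $d\ge\Lambda^2$, the density there is $\gtrsim e^{-z^2/2-z^4/(2d)}\gtrsim e^{-t^2/2}$.

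Consequently, given $r_{j-1}$ with $\|r_{j-1}\|^2\ge s_j$, the tests of stage $j$ succeed independently, each with probability
$$\gtrsim\frac{e^{-t^2/2}}t\gtrsim\frac{\ln^2\Lambda}N.$$
For large $C$, they all fail with probability at most $1/\Lambda$.

Let $x_j=\max\{0,\|r_j\|^2-s_j\}$. If $\|r_{j-1}\|^2<s_j$, then $x_j=0$. Otherwise, $x_j\le x_{j-1}$ after a success and $x_j\le x_{j-1}+\alpha_j^2$ after a failure. Since $\sum_j\alpha_j^2\le d$ and $\mathbb Ex_0\le\sqrt{2d}$,
$$\frac1d\,\mathbb E\|r_J\|^2\le\frac{s_J}d+\sqrt{\frac2d}+\frac1\Lambda=\frac{s_J}d+O(1/\Lambda).$$
Using $d\ge\Lambda^2$ again,
$$\ln\frac d{s_J}=J\ln\Big(1+\frac{t^2}d\Big)\ge\frac{Rt^2}\Lambda-O(1/\Lambda)=2R-(R+o(1))\,\omega(C).$$
The claimed distortion thus holds on average over the vectors $g_{j,i}$, and hence for some choice of them.

For the residual quantizer, use the codebooks $\{0\}\cup\{\alpha_jg_{j,i}:i\le N\}$. Subtracting the nearest word never increases the norm, and lowers its square by at least $\alpha_j^2$ whenever one of the tests would succeed. The same analysis applies. ∎

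### 6.3 Proof of Theorem 3

We first strengthen Lemma 2 for the large surprises of a binary tree. Write $\ln_+=\max\{0,\ln\}$.

**Lemma 6.** *Every binary convex tree satisfies*
$$\mathbb E\sum_{w\in\pi}\frac12\ln_+\frac{D^2\ell_w}{66}\ \le\ d\rho.$$

*Proof.* Let $\Sigma_v$ be the covariance of $X$ given $X\in K_v$. By (F3), $0\prec\Sigma_v\preceq I$. For $\Sigma\succ0$ with eigenvalues $\lambda_i$, define
$$\Psi(\Sigma)=\frac12\sum_{i:\lambda_i<D}\Big(\frac{\lambda_i}D-1-\ln\frac{\lambda_i}D\Big).$$

*The potential at the root and leaves.* Clearly $\Psi(I)=0$. The summands omitted from $\Psi$ are nonnegative, and $\mathbb E\operatorname{tr}\Sigma_V=dD$. Hence $\mathbb E\Psi(\Sigma_V)\le-\frac12\mathbb E\ln\det(\Sigma_V/D)$. Also,
$$h(X)-H(V)=h(X\mid V)\le\tfrac12\mathbb E\ln\det(2\pi e\Sigma_V).$$
Together these give
$$\mathbb E\Psi(\Sigma_V)\le H(V)+\tfrac d2\ln D=d\rho.\tag{4}$$

*A variational formula.* We have $\Psi(\Sigma)=\max_{A\succeq I/D}F(A,\Sigma)$, where
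$$F(A,\Sigma)=\tfrac12\ln\det(DA)-\tfrac12\operatorname{tr}\big((A-I/D)\Sigma\big).$$
Indeed, in an eigenbasis of $\Sigma$, Hadamard's inequality lets us take $A$ diagonal. The optimal entries are then $1/\min\{\lambda_i,D\}$. When $\Sigma\preceq I$, this maximizer satisfies
$$A\succeq\Sigma^{-1}\qquad\text{and}\qquad A^{-1}\succeq D\Sigma.\tag{5}$$

*The gain at one node.* Let $v$ have children $w,w'$, with $p=p_w=e^{-\ell}\le\frac12$. Let $u$ be the unit normal of the split, pointing into $K_w$. Let $\delta$ be the mean of $X$ on $K_w$ minus its mean on $K_v$. Define
$$\Gamma_v=p\,\Psi(\Sigma_w)+(1-p)\Psi(\Sigma_{w'})-\Psi(\Sigma_v).$$
By the law of total covariance, $\Sigma_v-p\Sigma_w-(1-p)\Sigma_{w'}\succeq p\,\delta\delta^\top$.

Let $A$ be the maximizer for $\Sigma_v$, and let $\beta\ge0$. In the variational formula, use $A$ for $w'$ and $A+\beta uu^\top$ for $w$. Since $F$ is affine in $\Sigma$, this gives
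$$\Gamma_v\ge\frac p2\Big[\delta^\top(A-I/D)\delta+\ln\big(1+\beta\,u^\top A^{-1}u\big)-\beta\,u^\top\Sigma_wu\Big].\tag{6}$$
Taking $\beta=0$ shows that $\Gamma_v\ge0$. We claim that
$$\Gamma_v\ge\frac p2\ln_+\frac{D^2\ell}{66}.\tag{7}$$

We may assume $\ell\ge2$. Given $X\in K_v$, let $\xi$ be $\langle u,X\rangle$ minus its mean, and let $\sigma^2=u^\top\Sigma_vu$. The child $w$ is the event $\xi>\theta$ for some $\theta$.

The function $S(z)=\Pr(\xi>z)$ is log-concave by (F1), with $S(\theta)=e^{-\ell}$ and $S(0)\ge1/e$ by (F2). So $\theta>0$, and $S(\theta+z)\le S(\theta)e^{-z(\ell-1)/\theta}$ for $z\ge0$. It follows that
$$u^\top\Sigma_wu\le\mathbb E[(\xi-\theta)^2\mid\xi>\theta]\le\frac{2\theta^2}{(\ell-1)^2}\le\frac{8\theta^2}{\ell^2}.$$
There are two cases.

- Suppose $\theta^2<3\ell\sigma^2/D$. Take $\beta=D\ell/(24\sigma^2)$. Then $\beta\,u^\top\Sigma_wu\le1$, and $\beta\,u^\top A^{-1}u\ge D^2\ell/24$ by (5). Since $24e<66$, (6) implies (7).
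- Suppose $\theta^2\ge3\ell\sigma^2/D$. As $\langle u,\delta\rangle\ge\theta$, (5) and the Cauchy–Schwarz inequality give $\delta^\top A\delta\ge\theta^2/\sigma^2\ge3\ell/D$. Lemma 1 gives $\|\delta\|^2\le2\ell$. With $\beta=0$, (6) yields $\Gamma_v\ge p\ell/(2D)$, which implies (7).

Finally, $\mathbb E\Psi(\Sigma_V)=\sum_v\Pr(X\in K_v)\,\Gamma_v$, where the sum is over internal nodes. The more likely child of each node contributes zero to the sum in the lemma. The result follows from (4) and (7). ∎

*Proof of Theorem 3.* As in the proof of Theorem 1, we may assume (1), and (2) holds with $L=\ln C+2\ln\ln C$. Put $a=66e^{4R}$, so that $D^2/66\ge1/a$.

Take $\tau=\sqrt L$ in Lemma 2. For $\ell<ea$ and large $C$, we have $\chi(\ell/(2\tau))\ge c_0\ell/(8\tau)$. Therefore
$$\mathbb E\sum_{w\in\pi}\ell_w\mathbf 1\{\ell_w<ea\}\le\frac{8\sqrt L}{c_0}\Big(d\rho+\frac{db^2}{4L}\Big)=o(d),$$
because $\rho=O(\omega(C))$. By (1) and (2), the surprises in $[ea,L]$ have expected sum $(R-o(1))d$.

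On this interval $\ln(\ell/a)/\ell$ is decreasing. Lemma 6 now gives
$$\rho\ge(R-o(1))\frac{\ln(L/a)}{2L}=\Big(\frac R2-o(1)\Big)\omega(C),$$
and the theorem follows from (1). ∎

### 6.4 Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* Scale $\xi$ to have variance $1$. Chebyshev's inequality gives $|\mathbb E\xi|\le2$. By (F2), both tails of $\xi$ at any point of $[-\frac18,\frac18]$ have mass at least $\frac18$, and the density of $\xi$ satisfies
$$f_\xi(z)\gtrsim1\ \text{ for }|z|\le\tfrac18,\qquad f_\xi(z)\lesssim\frac1{1+|z|}\ \text{ for all }z.\tag{8}$$

Let $f$ be the joint density, and define
$$F_+(s,y)=\int_s^\infty f(z,y)\,dz,\qquad F_-(s,y)=\int_{-\infty}^sf(z,y)\,dz,$$
$$G(s,s')=\int\min\{F_+(s,y),F_-(s',y)\}\,dy,\qquad U(s)=\int\sqrt{F_+(s,y)F_-(s,y)}\,dy .$$
Minima and geometric means of log-concave functions are log-concave. By (F1), all four functions are therefore log-concave.

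Put $\operatorname{err}(s)=G(s,s)\le U(s)$. Then $\operatorname{err}(0)=\mathbb E\min\{q,1-q\}$. Since $H_2(q)\le2\sqrt{q(1-q)}$, it suffices to show that $U(0)\lesssim\operatorname{err}(0)$.

*Step 1: $\int U\le2\sqrt2\int\operatorname{err}$.* Fix $y$, and let $g(s)$ be the smaller of the two conditional tails of $\xi$ at $s$. This function is log-concave and equals $\frac12$ at the conditional median $s_0$. Hence $\sqrt{g(s)}\le\sqrt2\,g((s+s_0)/2)$, and so $\int\sqrt g\le2\sqrt2\int g$. The geometric mean of the two tails is at most $\sqrt g$. Averaging over $Y$ proves the claim.

*Step 2: $U(0)\le32\sup\operatorname{err}$.* By log-concavity,
$$U(s/2)\ge\sqrt{U(0)\operatorname{err}(s)}\ge\sqrt{U(0)/\sup\operatorname{err}}\;\operatorname{err}(s).$$
Integrate over $s$ and apply Step 1, noting that $0<\int\operatorname{err}<\infty$.

*Step 3: $\sup\operatorname{err}\lesssim\operatorname{err}(0)$.* The definition of $G$ gives, for all $z$ and all $\Delta\ge0$,
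$$G(z-\Delta,z+\Delta)\ge\Pr(|\xi-z|\le\Delta),$$
$$G(z+\Delta,z-\Delta)\ge\operatorname{err}(z)-\Pr(|\xi-z|\le\Delta).$$
By symmetry, it suffices to bound $\varepsilon=\operatorname{err}(s)\le\frac12$ for $s>0$.

Let $\Delta=\kappa\varepsilon(1+s)$ for a small universal $\kappa\in(0,1]$. On $[s-\Delta,s+\Delta]$ we have $1+|z|\ge(1+s)/2$. By (8), we can choose $\kappa$ so that $\Pr(|\xi-s|\le\Delta)\le\varepsilon/2$. Then
$$G(s+\Delta,s-\Delta)\ge\varepsilon/2.$$
Let $a=\frac1{16}$ and $\Delta'=a\Delta/s\ge a\kappa\varepsilon$. By (8),
$$G(-a-\Delta',-a+\Delta')\ge\Pr(|\xi+a|\le a\kappa\varepsilon)\gtrsim\varepsilon .$$
The origin is the convex combination of these two arguments of $G$ with weights $a/(a+s)$ and $s/(a+s)$. Log-concavity gives $G(0,0)\gtrsim\varepsilon$, as required. ∎

*Proof of Theorem 4.* Define $\eta$ by $D=4^{-m/d}e^{2\eta}$, so that
$$d\eta=d\rho+\big(m\ln2-H(V)\big).$$
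Call an internal node *balanced* if both its children have conditional probability at least $\frac14$. Each node on the path contributes entropy at most $\ln2$, and each unbalanced node at most $H_2(\frac14)<\ln2$. Hence $0\le\rho\le\eta$, and the expected number of unbalanced nodes on the path is $\lesssim d\eta$.

Fix $\tau>1$, and take $Y$ and $x=b/\tau$ as in Lemma 4. For an internal node $v$, let $q^{(v)}=q_w$ for one of its children $w$. By the chain rule,
$$H(V\mid Y)=\sum_v\Pr(X\in K_v)\,\mathbb E\big[H_2(q^{(v)})\mid X\in K_v\big].$$
The unbalanced nodes contribute $\lesssim d\eta$ to this sum.

At a balanced node, condition on $X\in K_v$ and let $\xi$ be the affine function of $X$ being tested. The pair $(\xi,Y)$ has a log-concave density, so Lemma 3 applies. With $q=q^{(v)}$, it gives
$$\mathbb EH_2(q)\lesssim\mathbb E\min\{q,1-q\}\le\frac1{\chi(\ln2)}\,\mathbb E\Big[q\,\chi\Big(\ln\frac1q\Big)+(1-q)\,\chi\Big(\ln\frac1{1-q}\Big)\Big].$$
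Weighted by $\Pr(X\in K_v)$ and summed over all internal nodes, the last expectation equals $\mathbb E\sum_{w\in\pi}\chi(\ln(1/q_w))$. The two parts of Lemma 4 therefore give a universal $c_1\ge1$ such that
$$\frac x{1+x}\le c_1(\eta+x^2).$$
This holds for all $x\in(0,b)$, and by continuity for all $x\in[0,b]$.

Take $x=\min\{b,1/(4c_1)\}$. Then $x/2\le c_1\eta+x/4$, so $\eta\gtrsim\min\{b,1\}$. Finally,
$$b\ge\ln\frac1D=\frac{2m\ln2}{d}-2\eta,$$
which implies $\eta\gtrsim\min\{1,m/d\}$. The theorem follows from $e^{2\eta}\ge1+2\eta$. ∎
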